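# The Mean Learning Rate Governs Semi-Asynchronous Federated Learning with Heterogeneous Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*— The semi-asynchronous mechanism FedSA gives each worker a learning rate inversely proportional to its participation frequency. Existing analyses of such rules on Non-IID data cap the largest rate, which belongs to the slowest worker, so that worker sets the pace of training. We ask whether the cap is needed, and show that for convex $L$-smooth losses it is not. If every worker delivers its updates at a steady pace, it suffices to keep the mean learning rate below a constant times $1/L$. One of $N$ workers may thus use a rate of order $N/L$, far beyond the rate at which it would diverge alone. When at most half of the workers are aggregated per round, the condition number, the data heterogeneity and the gradient noise are all paid for at the mean model preparation time. The maximum time enters only additively. Neither bounded gradients nor similarity of the losses is assumed. The condition is tight up to a constant for two-speed systems, and up to a factor $O(\log N)$ for every profile of time bounds. Without a steady pace, FedSA can diverge at a mean rate of $O(1/(L\sqrt N))$. Our analysis also replaces the maximum delay by the mean of the workers' delay bounds in the step size of the incremental aggregated gradient method.**

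***Index Terms*— Federated learning, semi-asynchronous mechanism, adaptive learning rate, stragglers, non-IID.**

## I. Introduction

Federated learning (FL) trains one model on data held by many edge devices [2]. In the FedSA mechanism of Ma *et al.* [1], the server averages the first $M$ local models to arrive into the global model, while the other workers keep computing. Three factors constrain its learning rates.

- **Edge Heterogeneity:** The model preparation times $p_1\le\dots\le p_N$ differ. Their mean $\bar p$ can be almost $N$ times smaller than $p_N$.
- **Non-IID Data:** A worker that reports rarely needs a proportionally large learning rate, or its data are underweighted.
- **Staleness:** Consequently, the largest steps are taken along the oldest gradients.

The analysis in [1] handles the last factor by requiring $\max_i\eta_i<\mu/L^2$ for $L$-smooth, $\mu$-strongly convex losses. It then guarantees a contraction no better than $1-2\kappa^{-2}$, where $\kappa=L/\mu$, per cycle of the slowest worker. Even the cap $\max_i\eta_i\le 2/L$ would allow only about one gradient step per time $p_N$, which synchronous training already achieves.

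We therefore ask: *may a straggler use a learning rate at which it would diverge on its own?* Earlier work falls into three types, compared in Table I.

**TABLE I. Learning rate conditions, with $\eta_i=cp_i$ for Non-IID losses**

| Analysis | Local losses | Restriction | Time factor in the noise-free term |
|---|---|---|---|
| Asynchronous SGD [3]–[5] | Identical | Independent of the maximum delay | Set by the fast workers |
| FedSA [1] | Strongly convex | Largest rate | $p_N$ |
| Rescaled ASGD [7] | Non-convex, similar | Largest rate | At least $p_N$ |
| Stored gradients [8], [9] | Convex | Maximum delay | $p_N$ |
| This paper ($M\le N/2$) | Convex | Mean rate | $\bar p$, with $p_N$ additive |

The first type removes the maximum delay when all workers sample one objective [3], [4]. A recent preprint [5] does so with constant step sizes, and divides a step size budget among the workers. Our condition has a similar form, but Theorem 4 shows that no such budget protects FedSA under arbitrary schedules once the losses differ. For Non-IID data, [3] retains an error that does not vanish with the step size, and [4] samples workers uniformly.

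The second type weights updates by computation time. Fraboni *et al.* [6] restrict the learning rate through the maximum staleness. The closest result is due to Mahran, Maranjyan and Richtárik [7]. For non-convex losses with bounded dissimilarity and computation times that divide one another, they obtain $\bar p$ in the noise term. They require $\max_i\eta_i\le 1/(6L)$ in our normalization, and all their other terms contain $p_N$.

The third type stores the latest gradient of every worker. Its known step sizes are inversely proportional to the maximum delay [8], [9]. Stability criteria involving a mean delay are known for scalar linear delay equations [11], but their spectral proofs do not cover nonlinear losses.

Our contributions are as follows.

- We prove a convergence bound under a condition on a mean over the workers. It holds for every $M$ and for preparation times that vary over time (Theorem 1).
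- For $M\le N/2$, we deduce a training time of order $(p_N+\kappa\bar p)\log(1/\varepsilon)$, plus heterogeneity and noise terms that also scale with $\bar p$ (Corollary 1).
- We show that the mean cannot be much larger, and that correct participation frequencies alone do not suffice (Theorems 2–4).
- We extend the result to asynchronous SGD and to incremental aggregated gradients, where it improves the bound of [9] for smooth problems (Corollary 3).

## II. FedSA Mechanism and Problem Formulation

### A. Semi-Asynchronous Federated Learning

The objective is $F=\frac1N\sum_{i=1}^N F_i$. This corresponds to equal data sizes, and Section V treats unequal ones.

At time $T_0=0$ all workers receive $\mathbf w_0$. Each job consists of one gradient step from the received model. Worker $i$ delivers the result after a positive time of at most $p_i$, and then waits.

Round $k$ takes place at the time $T_k$ when $M$ models are waiting. Simultaneous arrivals are processed one at a time, in any order. Let $\mathcal V_k$ be the set of senders and $\alpha=M/N$. The server gives weight $1/N$ to each received model and weight $1-\alpha$ to $\mathbf w_{k-1}$, and returns the result to $\mathcal V_k$.

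We leave the staleness threshold of [1] inactive, so no job is aborted. The schedule does not depend on the gradient noise, and $T_k\to\infty$.

Let $r_k^i$ be the last round $j\le k$ with $i\in\mathcal V_j$, or $0$ if there is none. For any sequence $x$, define

$$\operatorname{mix}_k(x)=(1-\alpha)x_{k-1}+\frac1N\sum_{i\in\mathcal V_k}x_{r_{k-1}^i},\qquad Q_k(x)=(1-\alpha)x_k+\frac1N\sum_{i=1}^N x_{r_k^i}.$$

Since $|\mathcal V_k|=\alpha N$,

$$Q_k(x)-Q_{k-1}(x)=x_k-\operatorname{mix}_k(x).\tag{1}$$

We analyze the recursion

$$\mathbf w_k=\operatorname{mix}_k(\mathbf w)-\frac1N\sum_{i=1}^N\eta_k^i\,\mathbf g_k^i,\tag{2}$$

where $\eta_k^i\ge0$ and $\mathbf g_k^i$ estimates $\nabla F_i(\mathbf w_{l_k^i})$ for some $l_k^i<k$. The rates and indices are deterministic. FedSA is the case $l_k^i=r_{k-1}^i$, with $\eta_k^i=0$ for $i\notin\mathcal V_k$.

We write $x(t)$ for the last $x_k$ with $T_k\le t$.

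### B. Adaptive Learning Rate

A *cycle* of a worker is the interval between two consecutive receipts of a global model. FedSA sets $\eta_i=\lambda/(Nf_i)$, where $f_i$ is the relative participation frequency. Equivalently, for a common constant $c$,

$$\eta_i=c\times(\text{mean cycle length of worker } i).\tag{3}$$

We also use a version that needs no prediction of the schedule:

$$\eta=cp_i\text{ in the first job},\qquad \eta=c\times(\text{preceding cycle length})\text{ afterwards}.\tag{4}$$

Dynamic FedSA [1, Alg. 3] already logs these lengths, and participation intervals were used as weights by Wang and Ji [12]. For $M=1$ and constant times, both rules give $\eta_i=cp_i$.

### C. Problem Formulation

The constant $c$ is the learning rate that each worker accumulates per unit time, so it measures the speed of training. Our problem is to find how large $c$ may be. A cap on the largest rate gives $c$ of order $1/(Lp_N)$. We aim for $1/(L\bar p)$.

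## III. Convergence Analysis

### A. Assumptions

*Assumption 1 (Losses):* Each $F_i$ is convex and $L_i$-smooth. The function $F$ is $\mu$-strongly convex with $\mu\ge0$, and has a minimizer $\mathbf w^*$.

*Assumption 2 (Noise):* Given the history before round $k$, the errors $\mathbf g_k^i-\nabla F_i(\mathbf w_{l_k^i})$ are independent, with mean zero and second moment at most $\sigma^2$.

*Assumption 3 (Pace):* There are $c,q_1,\dots,q_N>0$, with $q_{\max}=\max_iq_i$, such that:

(a) $\big|\sum_{k:T_k\le t}\eta_k^i-ct\big|\le cq_i/4$ for all $i$ and $t\ge0$;

(b) $T_k-T_{l_k^i}\le q_i$ whenever $\eta_k^i>0$;

(c) $t-T_{r_k^i}\le q_{\max}$ for all $i$ whenever $T_k\le t<T_{k+1}$.

*Lemma 1:* For every $M$, FedSA with rule (4) satisfies Assumption 3 with $q_i=8(p_i+p_M)$.

*Proof:* A model that arrives at time $t$ belongs to the next round. That round occurs by time $t+p_M$, since otherwise workers $1,\dots,M$ would all be waiting by then. So every cycle of worker $i$ lasts at most $p_i+p_M$, which gives (b) and (c).

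Let $0=s_0<s_1<\cdots$ be the endpoints of these cycles. For $t\in[s_n,s_{n+1})$, the sum in (a) is $0$ if $n=0$, and $c(p_i+s_{n-1})$ otherwise. In both cases it is within $2c(p_i+p_M)$ of $ct$. ∎

### B. Analysis of Convergence Bound

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Bars over $L$, $p$ and $q$ denote means over the workers. Let $\mathbf a_i=\nabla F_i(\mathbf w^*)$ and $R=\|\mathbf w_0-\mathbf w^*\|$, and define

$$\gamma=\frac cN\sum_iL_iq_i,\qquad \mathbf P_k=-\frac1N\sum_{j\le k}\sum_i\eta_j^i\mathbf a_i,\qquad \Delta=\sup_k\|\mathbf P_k\|.$$

Assumption 3(a) and its left limit at $T_k$ place $\sum_{j\le k}\eta_j^i$ within $cq_i/4$ of $cT_k$. Since $\sum_i\mathbf a_i=\mathbf 0$,

$$\Delta\le\frac{c}{4N}\sum_iq_i\|\mathbf a_i\|.\tag{5}$$

We first isolate the motion caused by Non-IID data. As in the analysis of random reshuffling [13], we run the method on the gradients at the optimum:

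$$\boldsymbol\xi_0=\mathbf 0,\qquad\boldsymbol\xi_k=\operatorname{mix}_k(\boldsymbol\xi)+\mathbf P_k-\mathbf P_{k-1}.$$

The next lemma shows that mixing in stale models amplifies this input by at most a constant, whatever the schedule.

*Lemma 2:* $\|\boldsymbol\xi_k\|\le4\Delta$ for all $k$.

*Proof:* By projecting onto a unit vector, we may assume that the sequences are scalar. Eq. (1) gives $Q_k(\xi)=P_k$. Let $X$ be the maximum of $|\xi_j|$ up to some round. Up to a change of sign, assume that $\xi_k=X>0$.

For $i\notin\mathcal V_k$, put $\epsilon_i=X+\xi_{r_k^i}\ge0$. Then $Q_k(\xi)\le\Delta$ reads

$$\frac1N\sum_{i\notin\mathcal V_k}\epsilon_i\le\Delta-\alpha X.\tag{6}$$

Fix $j\notin\mathcal V_k$, and let $s=r_k^j$ and $A_j=\{i:r_k^i\le s\}$. Every $i\in A_j$ lies outside $\mathcal V_k$ and has $r_s^i=r_k^i$. Dropping nonnegative terms and using (6),

$$\begin{aligned}(2-\alpha)X+\Delta\ \ge\ Q_s(X-\xi)&\ge(1-\alpha)(2X-\epsilon_j)+\frac1N\sum_{i\in A_j}(2X-\epsilon_i)\\&\ge(2-\alpha)X-\epsilon_j-\Delta+\frac{2X|A_j|}N.\end{aligned}$$

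Thus $2X|A_j|/N\le2\Delta+\epsilon_j$. Sum over $j\notin\mathcal V_k$ and divide by $N$. Since $\sum_j|A_j|\ge(N-M)^2/2$, Eq. (6) gives $(1-\alpha)^2X\le3\Delta-\alpha X$. The claim follows from $(1-\alpha)^2+\alpha\ge3/4$. ∎

Now let $\mathbf u_k=\mathbf w_k-\mathbf w^*-\boldsymbol\xi_k$ and

$$G_i(\mathbf x)=F_i(\mathbf w^*+\mathbf x)-F_i(\mathbf w^*)-\langle\mathbf a_i,\mathbf x\rangle,\qquad G=\frac1N\sum_iG_i.$$

Then $G(\mathbf x)=F(\mathbf w^*+\mathbf x)-F(\mathbf w^*)$. Each $G_i$ is convex, nonnegative and $L_i$-smooth, so $\|\nabla G_i\|^2\le2L_iG_i$. Together with smoothness and Young's inequality, this gives

$$G_i(\mathbf x)\le2G_i(\mathbf x')+L_i\|\mathbf x-\mathbf x'\|^2.\tag{7}$$

Recursion (2) becomes

$$\mathbf u_k=\operatorname{mix}_k(\mathbf u)-\frac1N\sum_i\eta_k^i\nabla G_i(\mathbf u_{l_k^i}+\boldsymbol\xi_{l_k^i})-\mathbf e_k.$$

The noise $\mathbf e_k$ has conditional mean zero and conditional second moment at most $v_k=\sigma^2N^{-2}\sum_i(\eta_k^i)^2$. The vector $\mathbf u_k+\mathbf e_k$ is determined before round $k$. By induction, all iterates have finite second moments.

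Define the potential $\Phi_k(\mathbf y)=Q_k(\|\mathbf u_\cdot-\mathbf y\|^2)$, and

$$\begin{aligned}J_k&=\operatorname{mix}_k(\|\mathbf u_\cdot-\mathbf u_k\|^2),\qquad D_k=J_k+\frac2N\sum_i\eta_k^iG_i(\mathbf u_k),\\ B_k&=\frac2N\sum_i\eta_k^iL_i\big(\|\mathbf u_k-\mathbf u_{l_k^i}\|^2+16\Delta^2\big)+2\|\mathbf e_k\|^2+v_k,\\ \nu_k(\mathbf y)&=-2\langle\mathbf e_k,\mathbf u_k+\mathbf e_k-\mathbf y\rangle.\end{aligned}$$

Here $D_k$ measures the progress of round $k$, and $B_k$ its error.

*Lemma 3:* For every $\mathbf y$,

$$\Phi_k(\mathbf y)-\Phi_{k-1}(\mathbf y)+D_k\le\frac2N\sum_i\eta_k^iG_i(\mathbf y)+B_k+\nu_k(\mathbf y).\tag{8}$$

*Proof:* Apply (1) and expand the squares around $\mathbf u_k$:

$$\Phi_k(\mathbf y)-\Phi_{k-1}(\mathbf y)=-J_k-2\langle\operatorname{mix}_k(\mathbf u)-\mathbf u_k,\mathbf u_k-\mathbf y\rangle.$$

The noise contributes $\nu_k(\mathbf y)+2\|\mathbf e_k\|^2$. For the gradients, convexity and smoothness give the standard inequality

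$$-\langle\nabla G_i(\mathbf x),\mathbf u_k-\mathbf y\rangle\le G_i(\mathbf y)-G_i(\mathbf u_k)+\tfrac{L_i}2\|\mathbf u_k-\mathbf x\|^2.$$

Take $\mathbf x=\mathbf u_{l_k^i}+\boldsymbol\xi_{l_k^i}$ and apply Lemma 2. ∎

The main task is to bound how far the model moves during a straggler's job. Summing the individual steps would lose a factor proportional to the length of the job. Instead, we apply (8) with an earlier iterate as $\mathbf y$, a device familiar from last-iterate analyses of SGD [14]. We first show that the growth of the potential controls this movement, even though the workers hold older models.

*Lemma 4:* Let $k_0\le k_1$ and $\mathbf y=\mathbf u_{k_0}$. Then

$$\max_{k_0\le k\le k_1}\|\mathbf u_k-\mathbf y\|^2\le4e^6A,\qquad A=\max_{k_0\le k\le k_1}[\Phi_k(\mathbf y)-\Phi_{k_0}(\mathbf y)]+3\sum_{k_0<k\le k_1}J_k.$$

*Proof:* Put $h_k=\|\mathbf u_k-\mathbf y\|^2$ and $S_k=\bigcup_{k_0<j\le k}\mathcal V_j$. For $k>k_0$, the workers outside $S_k$ cancel in the difference of potentials, so

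$$\Phi_k(\mathbf y)-\Phi_{k_0}(\mathbf y)\ge h_k-\frac1N\sum_{i\in S_k}\|\mathbf u_{r_{k_0}^i}-\mathbf y\|^2.$$

Only workers with $r_{k_0}^i<k_0$ contribute to the sum, and there are at most $N-M$ of them. If $j$ is the first round after $k_0$ that contains such a worker, its term is at most $3\|\mathbf u_{r_{j-1}^i}-\mathbf u_j\|^2+\frac32h_j$.

Let $N\phi_j$ be the number of these workers whose first round is $j$. Then $\phi_j\le\min\{\alpha,1-\alpha\}\le\frac12$, $\sum_j\phi_j\le1$, and

$$h_k\le A+\tfrac32\sum_{k_0<j\le k}\phi_jh_j.$$

Moving the term $j=k$ to the left gives $h_k\le4A+6\sum_{k_0<j<k}\phi_jh_j$. By induction, $h_k\le4A\prod_{k_0<j<k}(1+6\phi_j)\le4e^6A$. ∎

For $q>0$ and $m\ge1$, define the *window* $I_{q,m}=((m-1)q,mq]$. Let $X_{q,m}$ be the squared diameter of the set

$$\{\mathbf u((m-1)q)\}\cup\{\mathbf u_k:T_k\in I_{q,m}\},$$

and put $X_{q,0}=0$. The sets of consecutive windows share a point. The essential feature of the next lemma is that its constant does not depend on $q$.

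*Lemma 5:* If $\gamma$ is below an absolute constant, then for every $q>0$,

$$\mathbb EX_{q,1}\lesssim R^2+\sum_{T_k\in I_{q,1}}\mathbb EB_k,$$

and for $m\ge2$,

$$\mathbb EX_{q,m}\lesssim c\int_{I_{q,m-1}}\mathbb EG(\mathbf u(s))\,ds+\sum_{T_k\in I_{q,m-1}\cup I_{q,m}}\mathbb E[D_k+B_k].$$

*Proof:* Let $m\ge2$, fix $s\in I_{q,m-1}$, and put $\mathbf y=\mathbf u(s)$. Below, $k$ ranges over the rounds with $T_k\in(s,mq]$. Let $Y=\max_k\|\mathbf u_k-\mathbf y\|^2$, or $0$ if there are no such rounds. Then $X_{q,m}\le4Y$.

Assumption 3(a) gives $\sum_k\eta_k^i\le3c\max\{q,q_i\}$. For workers with $q_i\le q$, we use this bound directly. For workers with $q_i>q$, we first use $G_i(\mathbf y)\le2G_i(\mathbf u_k)+L_iY$, which follows from (7). Since every $G_i$ is nonnegative,

$$\frac2N\sum_k\sum_i\eta_k^iG_i(\mathbf y)\le6cq\,G(\mathbf y)+2\sum_kD_k+6\gamma Y.$$

Let $Z$ be the largest absolute partial sum of the martingale differences $\nu_k(\mathbf y)$. Lemmas 3 and 4 yield

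$$Y\lesssim cq\,G(\mathbf y)+\sum_k(D_k+B_k)+\gamma Y+Z.\tag{9}$$

The conditional square function inequality [15] states that $\mathbb EZ\lesssim\mathbb E\big(\sum_k\mathbb E[\nu_k^2\mid\text{history}]\big)^{1/2}$. Each conditional moment is at most

$$4v_k\|\mathbf u_k+\mathbf e_k-\mathbf y\|^2\le8v_k\Big(Y+\sum_j\|\mathbf e_j\|^2\Big),$$

where $j$ has the same range as $k$. With $b=\sum_k\mathbb EB_k$, Jensen's inequality gives $\mathbb EZ\lesssim\sqrt{b(\mathbb EY+b)}$.

Take expectations in (9). By Young's inequality and the smallness of $\gamma$, the terms in $\mathbb EY$ can be absorbed on the left. Hence

$$\mathbb EY\lesssim cq\,\mathbb EG(\mathbf u(s))+\sum_k\mathbb E[D_k+B_k].$$

Averaging over $s\in I_{q,m-1}$ proves the claim for $m\ge2$.

For $m=1$, take $s=0$ and $\mathbf y=\mathbf 0$. We have $G_i(\mathbf 0)=0$, $\Phi_0(\mathbf 0)\le2R^2$ and $\|\mathbf u_k\|^2\le\Phi_k(\mathbf 0)$. So (8) gives $Y\le2R^2+\sum_kB_k+Z$. Bound $Z$ as before, and use $X_{q,1}\le4\max\{R^2,Y\}$. ∎

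*Theorem 1:* There is an absolute constant $\gamma_0>0$ with the following property. Suppose that Assumptions 1–3 hold and

$$\frac cN\sum_iL_iq_i\le\gamma_0.\tag{10}$$

Let $0\le\theta\le\gamma_0\min\{c\mu,1/q_{\max}\}$ and $\delta=\bar L\Delta^2+c\bar q\sigma^2/N$. Let $\hat{\mathbf w}_T$ be the average of $\mathbf w(t)$ over $[0,T]$ with weight $e^{\theta t}$. Then, for all $T\ge q_{\max}$ and all $k$,

$$\mathbb EF(\hat{\mathbf w}_T)-F(\mathbf w^*)\lesssim\frac{R^2e^{-\theta T/2}}{cT}+\delta,\tag{11}$$

$$\mathbb E\|\mathbf w_k-\mathbf w^*\|^2\lesssim e^{-\theta T_k}R^2+\Delta^2+c\delta\min\{1/\theta,\,T_k+q_{\max}\}.\tag{12}$$

*Proof:* Round each $q_i$ up to an integer power of two. This preserves Assumption 3 and affects only constants. First let $T$ be a multiple of $q_{\max}$, and hence of every $q_i$.

The weight $\omega(t)=e^{\theta t}$ varies by a bounded factor over any two consecutive windows of length at most $q_{\max}$. Define the finite quantities

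$$\mathcal D=\sum_{0<T_k\le T}\omega(T_k)\mathbb ED_k,\qquad\mathcal B=\sum_{0<T_k\le T}\omega(T_k)\mathbb EB_k,\qquad\mathcal N=c\delta\int_0^T\omega,$$

$$\mathcal G=c\int_0^T\omega(t)\,\mathbb EG(\mathbf u(t))\,dt,\qquad\mathcal X=\max_i\sum_{m\le T/q_i}\omega(mq_i)\,\mathbb EX_{q_i,m}.$$

By Assumption 3(a), the rates of worker $i$ in any window $I_{q_i,m}$ sum to a value in $[cq_i/2,\,3cq_i/2]$. We derive four inequalities.

*1) Errors.* If $T_k\in I_{q_i,m}$ and $\eta_k^i>0$, Assumption 3(b) gives

$$\|\mathbf u_k-\mathbf u_{l_k^i}\|^2\le2X_{q_i,m-1}+2X_{q_i,m}.$$

These terms therefore contribute $\lesssim cq_iL_i\mathcal X/N$ to $\mathcal B$ for worker $i$. Its squared rates sum to at most $(3cq_i/2)^2$ per window, so the terms in $\Delta$ and $\sigma$ contribute $\lesssim\mathcal N$ in total. Thus

$$\mathcal B\lesssim\gamma_0\mathcal X+\mathcal N.\tag{13}$$

*2) Loss values.* For $s,T_k\in I_{q_i,m}$, Eq. (7) gives $G_i(\mathbf u(s))\le2G_i(\mathbf u_k)+L_iX_{q_i,m}$. Average over $k$ with weights $\eta_k^i$ and integrate over $s$:

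$$c\int_{I_{q_i,m}}G_i(\mathbf u(s))\,ds\le4\sum_{T_k\in I_{q_i,m}}\eta_k^iG_i(\mathbf u_k)+cq_iL_iX_{q_i,m}.$$

Summing over $m$ with weights $\omega$ and averaging over $i$,

$$\mathcal G\lesssim\mathcal D+\gamma_0\mathcal X.\tag{14}$$

*3) Movement.* Summing Lemma 5 over $m$, for each $q=q_i$, gives

$$\mathcal X\lesssim R^2+\mathcal G+\mathcal D+\mathcal B.\tag{15}$$

*4) Progress.* Let $\Phi(t)$ be the potential at time $t$ with $\mathbf y=\mathbf 0$. Multiply (8) by $\omega(T_k)$, sum by parts, and take expectations:

$$\omega(T)\mathbb E\Phi(T)+\mathcal D\le2R^2+\mathcal B+\theta\int_0^T\omega(t)\mathbb E\Phi(t)\,dt.$$

For $t\in I_{q_{\max},m}$, Assumption 3(c) gives

$$\Phi(t)\lesssim\|\mathbf u(t)\|^2+X_{q_{\max},m-1}+X_{q_{\max},m}.$$

Moreover, $\theta\|\mathbf u\|^2\le\gamma_0c\mu\|\mathbf u\|^2\le2\gamma_0cG(\mathbf u)$ and $\theta q_{\max}\lesssim\gamma_0$. Therefore

$$\omega(T)\mathbb E\Phi(T)+\mathcal D\lesssim R^2+\mathcal B+\gamma_0(\mathcal G+\mathcal X).\tag{16}$$

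Substitute (13) into (16), and then both into (14) and (15). This yields

$$\omega(T)\mathbb E\Phi(T)+\mathcal G+\mathcal X\lesssim R^2+\mathcal N+\gamma_0(\mathcal G+\mathcal X).$$

For small enough $\gamma_0$, the last term is absorbed, leaving

$$\omega(T)\mathbb E\Phi(T)+\mathcal G+\mathcal X\lesssim R^2+\mathcal N.\tag{17}$$

By (7) and Lemma 2, $F(\mathbf w(t))-F(\mathbf w^*)\le2G(\mathbf u(t))+16\bar L\Delta^2$. Now (11) follows from (17), the convexity of $F$, and $\int_0^T\omega\ge Te^{\theta T/2}$. For a general $T$, apply (17) at the next multiple of $q_{\max}$. This does not decrease $\mathcal G$, and increases $\int\omega$ by a bounded factor.

For (12) with $k\ge1$, let $T=mq_{\max}$ with $T_k\in I_{q_{\max},m}$. Then $\|\mathbf u_k\|^2\le2\Phi(T)+2X_{q_{\max},m}$. Divide (17) by $\omega(T)$, use $\int_0^T\omega\le\omega(T)\min\{1/\theta,T\}$, and apply Lemma 2. ∎

### C. Discussions

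Let $L_i=L$ for all $i$, $\zeta=\max_i\|\nabla F_i(\mathbf w^*)\|$ and $\hat p=\bar p+p_M$. Since $p_M\le N\bar p/(N-M+1)$, we have $\hat p\le3\bar p$ whenever $M\le N/2$.

*Corollary 1:* Given $\varepsilon>0$, let

$$H=L+\zeta\sqrt{L/\varepsilon}+\frac{\sigma^2}{N\varepsilon}.$$

Run FedSA with rule (4), taking $c$ to be a sufficiently small absolute multiple of $1/(\hat pH)$. Then $\mathbb EF(\hat{\mathbf w}_T)-F(\mathbf w^*)\le\varepsilon$ is reached at a time

$$T\lesssim p_N+\frac{\hat pHR^2}{\varepsilon}.$$

If $\mu>0$, it is also reached at a time

$$T\lesssim\Big(p_N+\frac{\hat pH}{\mu}\Big)\log\Big(e+\frac{\mu R^2}{\varepsilon}\Big).$$

*Proof:* Lemma 1 and (5) give $\bar q=8\hat p$, $q_{\max}\le16p_N$ and $\Delta\le2c\hat p\zeta$. So (10) holds, and $\delta$ is at most a small multiple of $\varepsilon$. Apply (11) with $\theta=0$ for the first bound. For the second, take the largest admissible $\theta$, and note that $1/(cT)\le\mu$ once $T\ge1/\theta$. ∎

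*Corollary 2:* Let $M=1$, let the times be constant, and let $\zeta=\sigma=0$. Under the original rule (3), if

$$\frac1N\sum_i\eta_i\le\frac{\gamma_0}{4L},$$

then all iterates stay within $O(R)$ of $\mathbf w^*$. They converge linearly if $\mu>0$.

*Proof:* Here $\eta_i=cp_i$, so Assumption 3 holds with $q_i=4p_i$. Apply (12). ∎

*Remark 1:* Suppose that one worker takes time $N$, the others take time $1$, and $M<N$. Then $\hat p<3$. For $\zeta=\sigma=0$, the straggler uses a rate of order $N/L$, and training takes time $O((N+\kappa)\log(1/\varepsilon))$. Synchronous gradient descent with a constant step needs order $N\kappa\log(1/\varepsilon)$ in the worst case.

*Remark 2:* The lower bounds of [10] contain $p_N$ in their noise-free term, but assume smoothness only of $F$. They are consistent with (10). If the slowest worker carries all the curvature, then $L_N=NL$, and (10) also forces $c\lesssim1/(Lp_N)$.

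*Remark 3:* For $1<M<N$, Theorem 1 covers rule (3) whenever the participation counts stay within bounded distance of their linear trends. The $q_i$ then depend on those distances. Rule (4) needs no such hypothesis.

## IV. Tightness Analysis

In this section $\sigma=0$. All losses in the statements are $L$-smooth, strongly convex and minimized at $\mathbf 0$.

### A. Necessity of a Bounded Mean

For $M\le N/2$, Theorem 1 keeps the iterates within $O(R)$ of the optimum when $cL\bar p$ is small. Such a guarantee requires $cL\bar p=O(1)$, whatever the preparation times are.

*Theorem 2:* For every $M$ and every schedule, there are losses on which FedSA with rule (4) has an iterate with $\|\mathbf w_k\|\ge(cL\bar p/2-2)R$.

*Proof:* Take $F_i(w)=\frac{L-\mu}2\max\{w,0\}^2+\frac\mu2w^2$ and $w_0=1$. First let $\mu=0$. All gradients are nonnegative, and the first gradient of each worker equals $L$. Once every worker has reported, (1) gives $Q_k(w)\le2-\alpha-cL\bar p$.

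Since $Q_k(w)/(2-\alpha)$ is a convex combination of iterates, one of them is at most $1-cL\bar p/2$. These finitely many iterates are continuous in $\mu$, so the claim holds for small $\mu>0$. ∎

### B. Divergence in Two-Speed Systems

From now on $M=1$, $N\ge2$ and $\beta=1/N$. We use two elementary facts.

*Averaging.* A *sweep* of a set of workers lets each of them report once, in a fixed order. With zero gradients, a sweep acts on their models and the server's model by a stochastic matrix with a positive column. Its eigenvalue $1$ is simple, and all others have modulus below $1$. By (1), repeated sweeps converge to the weighted average that gives weight $N-1$ to the server and weight $1$ to each worker.

*Perturbation.* If a vector has an exponentially growing orbit under a matrix, the same holds under all nearby matrices. Indeed, its spectral projection outside a suitable circle of radius greater than $1$ is nonzero and varies continuously. For quadratic losses and periodic schedules, it therefore suffices to prove growth for a limit of the period maps. Strong convexity is then restored by replacing each $F_i$ with $(1-\mu/L)F_i+\frac\mu2\|\cdot\|^2$ for small $\mu$.

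*Theorem 3:* Let $j$ workers have constant time $p$, and let the others have time $p/n$. If $cLpj/N\ge41$, then for all large integers $n$ there are quadratic losses and an order for simultaneous arrivals such that FedSA with rule (3) diverges.

*Proof:* Give the slow workers the loss $Lw^2/2$ and the fast workers the loss $0$. Let $w_0=1$. At multiples of $p$, process the fast workers first, and then the slow workers in a fixed order.

Let $n\to\infty$. Just before the slow workers report, the server and the fast workers share a value $x_0$. Let $z_1,\dots,z_j$ be the models held by the slow workers, and put

$$g=\beta(cpL-1),\qquad\rho=\frac{N-1}{2N-1-j}\in[\tfrac12,1].$$

One period acts by

$$x_r=(1-\beta)x_{r-1}-gz_r\quad(1\le r\le j),\qquad z_r'=x_r,\qquad x_0'=\rho x_j+(1-\rho)x_0.$$

Let $\hat x_r(s)$ be the generating function of $x_r$ over successive periods. Since $x_0$ and all $z_r$ start at $1$,

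$$(1+gs)\hat x_r=(1-\beta)\hat x_{r-1}-g,\qquad(1-(1-\rho)s)\hat x_0-\rho s\hat x_j=1.$$

For $U_r=(\beta+gs)\hat x_r+g$, these relations become $(1+gs)U_r=(1-\beta)U_{r-1}$ and $(1-(1-\rho)s)U_0-\rho sU_j=\beta+g$. Hence

$$f(s)U_0(s)=(\beta+g)(1+gs)^j,\qquad f(s)=(1-(1-\rho)s)(1+gs)^j-\rho(1-\beta)^js.$$

As $f(-1/g)\ne0$, any zero of $f$ in the open unit disc is a pole of $\hat x_0$, and so forces exponential growth.

Suppose that there is no such zero. Put $a=jg\ge40$. We have $f(0)=1$, $f'(0)\ge a-1$ and $\deg f\le j+1$. Factoring $f$ gives $a-1\le j+1$, so $g\le3$. Since $(1-\beta)^j\ge\frac14$, it follows that $f(-\frac15)\ge\frac1{40}$.

On the other hand, $\log f$ is analytic in the disc and vanishes at $0$. Its real part is at most $a+1$, because $|f|\le2e^a$. By Carathéodory's coefficient inequality, its Taylor coefficients have modulus at most $2(a+1)$. Therefore

$$\log f(-\tfrac15)\le-\frac{a-1}5+2(a+1)\sum_{m\ge2}5^{-m}=-\frac{a-3}{10}\le-3.7<-\log40,$$

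a contradiction. ∎

The mean learning rate in Theorem 3 tends to $cpj/N$. So for every $N$ and $j$, the worst-case threshold for the mean rate in two-speed systems is $\Theta(1/L)$.

For general time bounds $p_1\le\dots\le p_N$, we have

$$\bar p\le(1+\log N)\max_j\frac jNp_{N-j+1}.$$

Apply Theorem 3 with the maximizing $j$ and $p=p_{N-j+1}$. It gives divergence for some constant times within these bounds whenever $cL\bar p\ge41(1+\log N)$.

### C. Necessity of a Steady Pace

*Theorem 4:* Let $N=K^2+1$ with $K\ge15$. There are quadratic losses on $\mathbb R^2$ and a periodic arrival order such that FedSA with rule (3), computed from the exact frequencies, diverges although

$$\frac1N\sum_i\eta_i\le\frac{100}{L\sqrt N}.$$

*Proof:* We use the classical fact that projections onto slowly turning lines rotate a vector with little loss of length.

One straggler has loss $\frac L2\|\mathbf w\|^2$ and rate $\eta=100K/L$. The other, fast, workers form $K$ groups of size $K$. Group $g$ has loss $\frac L2\operatorname{dist}(\mathbf w,\ell_g)^2$, where $\ell_g$ is the line through $\mathbf 0$ at angle $g\psi$, and $\psi=\pi/K$.

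A period starts with phases $g=1,\dots,K$. Phase $g$ consists of $n$ sweeps of group $g$, followed by $\lceil\sqrt n\rceil$ sweeps of all fast workers. Then the straggler reports once, and another $\lceil\sqrt n\rceil$ sweeps of all fast workers follow. For $M=1$, any arrival order is realized by suitable time-varying preparation times.

Rule (3) gives each fast worker the rate $\eta/(n+(K+1)\lceil\sqrt n\rceil)$. The mean rate therefore tends to $\eta/N<100/(L\sqrt N)$ as $n\to\infty$. We compute the period map in this limit.

Suppose that the server and the fast workers share a value $\mathbf y$ before phase $g$. On the coordinate normal to $\ell_g$, Eq. (1) and first-order perturbation show that a sweep of group $g$ has leading eigenvalue $1-x/n+o(1/n)$, where

$$x=\frac{K\eta L}{K^2+K}\ge50.$$

The $n$ sweeps thus multiply this coordinate by $e^{-x}$ at the server and in group $g$. The sweeps of all fast workers have vanishing total rate, so they only average. Hence phase $g$ fixes the component of $\mathbf y$ along $\ell_g$, and multiplies the normal component by

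$$\rho=\frac{(K^2+K)e^{-x}+K^2-K}{2K^2}\in(0,0.6).$$

Let $\mathsf R$ be the rotation by $\psi$, and $\mathsf A=\operatorname{diag}(1,\rho)\mathsf R^{-1}$. The $K$ phases compose to $\mathsf R^K\mathsf A^K=-\mathsf A^K$. The characteristic polynomial of $\mathsf A$ is

$$(t-1)(t-\rho)+(1+\rho)(1-\cos\psi)t.$$

It is positive at $t=1$ and negative at $t=1-4\psi^2>0.82$. So there is a real vector $\mathbf v\ne\mathbf 0$ that the phases map to $-h\mathbf v$, with $0<h\le1$ and $h\ge(1-4\psi^2)^K\ge1-40/K$.

Start from $\mathbf w_0=\mathbf v$. Suppose that a period begins with common value $y\mathbf v$ and straggler model $z\mathbf v$, where $y,z\ge m>0$. After the straggler reports, it and the server hold $-z'\mathbf v$. The final sweeps produce the common value $-y'\mathbf v$. Here

$$z'=(1-\beta)hy+\beta(100K-1)z,\qquad y'=\frac{z'+hy}2.$$

Both are at least $m[h+\beta(50K-1)]\ge m(1+9/K)$. By linearity, this growth repeats in every period. ∎

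## V. Extension

### A. Extending to Unequal Data Sizes

Let the objective be $\sum_i\beta_iF_i$, where $\beta_i$ is the data share of worker $i$. Keep the aggregation weights $1/N$, and let worker $i$ use the loss $N\beta_iF_i$. Theorem 1 applies to these scaled losses, and (10) becomes $c\sum_i\beta_iL_iq_i\le\gamma_0$. This variant places the data shares in the learning rates, whereas [1] places them in the aggregation weights.

### B. Extending to Gradient Aggregation

If every $\mathcal V_k$ in (2) is taken to be the set of all workers, then $\operatorname{mix}_k(\mathbf w)=\mathbf w_{k-1}$, while the rates $\eta_k^i$ and indices $l_k^i$ remain free. In particular, Rescaled ASGD [7] satisfies Assumption 3 with $q_i=4p_i$ for arbitrary constant times. On convex losses, it therefore obeys Corollary 1 with $\hat p=\bar p$.

A server that stores gradients can also remove the heterogeneity term.

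*Corollary 3:* Under Assumption 1 with $\mu>0$, consider the incremental aggregated gradient method

$$\mathbf w_k=\mathbf w_{k-1}-\frac cN\sum_i\nabla F_i(\mathbf w_{l_k^i}),\qquad0\le k-1-l_k^i\le\tau_i.$$

With $c=\gamma_0N/\sum_iL_i(\tau_i+4)$, it reaches $\|\mathbf w_k-\mathbf w^*\|^2\le\varepsilon R^2$, for $0<\varepsilon\le1$, within

$$O\Big(\Big(\max_i\tau_i+\frac1{\mu N}\sum_iL_i(\tau_i+1)\Big)\log\frac2\varepsilon\Big)$$

iterations.

*Proof:* Take $T_k=k$, $\eta_k^i=c$, $q_i=\tau_i+4$ and $\sigma=0$. Assumption 3 holds, and $\mathbf P_k=\mathbf 0$ for all $k$. Thus $\Delta=\delta=0$, and (12) gives the claim. ∎

The bound in [9] is $O\big((\bar L/\mu)(1+\max_i\tau_i)\log(1/\varepsilon)\big)$. Corollary 3 is never worse in order. With equal $L_i$, it is better by a factor of up to order $\min\{N,\kappa\}$.

## VI. Conclusion

For convex losses, FedSA does not need to cap the learning rate of its slowest worker. When updates arrive at a steady pace, a bound on the mean rate suffices, and the slowest preparation time enters the training time only additively. A bounded mean is necessary to keep the iterates near the optimum, and correct frequencies cannot replace a steady pace.

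The results concern one local step per job and an inactive staleness threshold, and we have not optimized the constant $\gamma_0$. For systems with many different speeds, the threshold for eventual divergence is determined only up to a factor $O(\log N)$.
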